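\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{con}{Condition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}_i^{\pi}}
\newcommand{\Prb}{\mathbb{P}_i^{\pi}}

\begin{document}

\title{Finite horizon risk-sensitive continuous-time Markov decision processes with unbounded rates: a short proof by supersolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} We give a short proof of the optimality theorem of Guo, Liu and Zhang for finite horizon risk-sensitive continuous-time Markov decision processes on a denumerable state space. We assume their drift condition, under which the transition rates are bounded by a multiple of a Lyapunov function $V$ and the signed costs by a prescribed multiple of its logarithm, plus a constant. We also assume compact action sets and semicontinuous data. Two powers of $V$, with exponents that decrease in time, then give a deterministic Markov optimal policy and a unique $\sqrt V$-bounded solution to the optimality equation. The second Lyapunov function of the original theorem is needed only to enlarge the uniqueness class and to express the bound on the time derivative.
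\bigskip

\section{Introduction}

Markov decision processes with an exponential utility go back to \cite{HM}. For continuous-time Markov decision processes (CTMDPs) over a finite horizon, the optimality equation was solved in \cite{GS} for bounded transition and cost rates, and in \cite{Wei} for unbounded transition rates and bounded costs. Guo, Liu and Zhang \cite{GLZ} allowed both to be unbounded, with costs of either sign and history-dependent policies. Their main result, Theorem 4.1 in the arXiv version, provides a deterministic Markov optimal policy and a unique solution to the optimality equation in a weighted class. Related results were later obtained for piecewise deterministic processes \cite{HLG} and for games \cite{Golui,ZGX}.

In \cite{GLZ}, the solution is a limit of the solutions for a sequence of bounded models. This requires the theorem for the bounded case, a probabilistic bound uniform over the sequence, the Arzel\`a--Ascoli theorem, and a compactness argument to pass to the limit under the infimum. Optimality and uniqueness then come from a Feynman--Kac formula, justified by moment estimates for a second Lyapunov function. The Borel space result of \cite{ZGX} also uses two Lyapunov functions, and passes from bounded to nonnegative to signed payoffs. A different method, reduction to a discrete-time problem over relaxed controls, was used in \cite{GZ}. It needs weaker growth conditions, but it is for nonnegative costs and characterizes the value as a minimal solution.

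The proof below uses no approximating models, no extraction of subsequences and no previously known moment bounds. It rests on one computation. Differentiating $V^{p-\kappa t}$ in $t$ produces the factor $-\kappa\ln V$, which absorbs a cost rate of logarithmic growth, while concavity preserves the drift inequality. The choices $p=1/2$ and $p=1$ thus give two supersolutions $w$ and $W$. Iterating downwards from $w$ produces a solution. Since $W$ is much larger than $\sqrt V$ where $V$ is large, uniqueness and optimality reduce to estimates on a sublevel set of $V$, where all the rates are bounded.

Under the first drift condition of \cite{GLZ} and a compactness-continuity condition, this gives an optimal policy and a unique $\sqrt V$-bounded solution, see Theorem \ref{main}(a). Applying that statement once more, with the second Lyapunov function, gives the full theorem of \cite{GLZ} with a larger uniqueness class, see Theorem \ref{main}(b). Apart from the construction of the process, the only result we quote is a measurable selection theorem, which is also used in \cite{GLZ}.

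The individual devices have precedents. Monotone iteration after a state-dependent uniformization is familiar for risk-neutral problems, see \cite{Guo07,PZ}; the finite horizon scheme recalled in Lemma 3.2 of \cite{GZh} is the closest to ours. Lyapunov functions with an exponent decreasing in time give exponential moments of diffusions in \cite{CHJ}. Stopping on leaving a sublevel set is the standard Foster--Lyapunov technique \cite{MT}, and the exponential weight in our uniqueness proof is that of \cite{Bie}. Our contribution is the pair $w,W$ and the resulting proof.

Section \ref{model} sets out the control problem. In Section \ref{prelim} we construct the supersolutions and prove a verification theorem. Section \ref{result} contains the main theorem, and Section \ref{concl} concludes.

\section{Model description}\label{model}

\textbf{Notation:} Measurable means Borel measurable, and $I_E$ is the indicator of $E$. The horizon $T>0$ is fixed. Given $F:S\to(0,\infty)$, a function $u$ on $[0,T]\times S$ is $F$-bounded if $\sup_{t,i}|u(t,i)|/F(i)<\infty$. We write $u\in C^1_{F,F_1}$ if $u$ is $F$-bounded, each $u(\cdot,i)$ is absolutely continuous, and the time derivative has a measurable $F_1$-bounded version $u'$.

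The model is that of \cite{GLZ}. The state space $S$ is denumerable and the action space $A$ is a Borel space. The sets $A(t,i)\subseteq A$ of admissible actions are such that
\[
K:=\{(t,i,a)\in[0,\infty)\times S\times A:~a\in A(t,i)\}
\]
is measurable and contains the graph of a measurable map $[0,\infty)\times S\to A$. The transition rates $q(j|t,i,a)$ are measurable on $K$, are nonnegative for $j\ne i$, and sum to zero over $j\in S$. We put $q(t,i,a):=-q(i|t,i,a)$ and $q^*(i):=\sup_{t,a}q(t,i,a)$, assumed finite. The cost rate $c:K\to\mathbb R$ is measurable, and $g:S\to\mathbb R$ is the terminal cost.

On the canonical space of a marked point process, with its internal history, let $T_0=0<T_1<\cdots$ be the jump times, $X_0,X_1,\dots$ the successive states, and $T_\infty:=\lim_kT_k$. The controlled process $\xi_t$ equals $X_k$ on $[T_k,T_{k+1})$, and equals an extra state $\Delta\notin S$ from $T_\infty$ on. A policy is a predictable stochastic kernel $\pi(da|\omega,t)$, concentrated on $A(t,\xi_{t-})$ for $0<t<T_\infty$. Let $\Pi$ be the set of policies. A measurable map $f$ with $f(t,i)\in A(t,i)$ is identified with the deterministic Markov policy that uses the action $f(t,\xi_{t-})$; these policies form the set $\Pi_m^d$.

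For $\pi\in\Pi$ and $i\in S$, the law $\Prb$ is defined by $X_0=i$ and by the compensator of the jumps, see \cite{Jac} or Chapter 4 of \cite{KR}. That is,
\begin{equation}\label{comp}
\E\Big[\sum_{k\ge1:\,T_k<\infty}Y(T_k,X_k)\Big]
=\E\Big[\int_0^{T_\infty}\!\!\int_A\sum_{j\ne\xi_{t-}}Y(t,j)\,q(j|t,\xi_{t-},a)\,\pi(da|\omega,t)\,dt\Big]
\end{equation}
for every nonnegative predictable $Y(t,j)=Y(\omega,t,j)$. The identity extends to signed $Y$ when its right side is finite for $|Y|$.

The performance of a policy and the value of the problem are
\[
{\cal V}(\pi,i):=\E\Big[e^{\int_0^T\int_Ac(t,\xi_t,a)\pi(da|\omega,t)dt+g(\xi_T)}\Big],\qquad
{\cal V}^*(i):=\inf_{\pi\in\Pi}{\cal V}(\pi,i).
\]
They are well defined once $T<T_\infty$ almost surely, which is part of Corollary \ref{ver}. A policy is optimal if it attains the infimum for every $i$.

For a function $u$ on $[0,T]\times S$ and $a\in A(t,i)$, put
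\[
Q^au(t,i):=\sum_{j\in S}q(j|t,i,a)u(t,j),\qquad L^au(t,i):=c(t,i,a)u(t,i)+Q^au(t,i),
\]
and $Hu(t,i):=\inf_{a\in A(t,i)}L^au(t,i)$. The optimality equation is
\begin{equation}\label{OE}
\varphi(s,i)=e^{g(i)}+\int_s^TH\varphi(t,i)\,dt,\qquad s\in[0,T],~i\in S.
\end{equation}
In calling $\varphi$ a solution, we understand that the series converge absolutely and that the integrand is Lebesgue integrable. A solution is absolutely continuous in time, and we take $\varphi'=-H\varphi$. We say that $f\in\Pi_m^d$ is a minimizer for $\varphi$ if $L^{f(t,i)}\varphi(t,i)=H\varphi(t,i)$ on $[0,T]\times S$.

\section{Preliminaries}\label{prelim}

The two conditions in this section are Conditions 3.1 and 3.2 of \cite{GLZ}.

\begin{con}\label{C1}
There are a function $V:S\to[1,\infty)$ and constants $\rho>0$, $M>1$ such that, for all $(t,i,a)\in K$,
\begin{itemize}
\item[(a)] $\sum_{j}q(j|t,i,a)V(j)\le\rho V(i)$;
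\item[(b)] $q^*(i)\le MV(i)$;
\item[(c)] $e^{2(1+T)|c(t,i,a)|}\le MV(i)$ and $e^{2(1+T)|g(i)|}\le MV(i)$.
\end{itemize}
\end{con}

Put
\[
U:=MV,\qquad \kappa:=\frac1{2(1+T)},\qquad S_n:=\{i\in S:~U(i)\le n\},\quad n\ge1.
\]
The sets $S_n$ need not be finite. In this notation Condition \ref{C1} says that
\begin{equation}\label{basic}
Q^aU\le\rho U,\qquad q^*\le U,\qquad \max\{|c|,|g|\}\le\kappa\ln U\le U.
\end{equation}
It follows that
\begin{equation}\label{abs}
\sum_j|q(j|t,i,a)|U(j)\le\rho U(i)+2U(i)^2.
\end{equation}
Hence, for $V$-bounded $u$, the series $Q^au$ converges absolutely and $L^au$ is $V^2$-bounded, uniformly in $a$.

\begin{lem}\label{bar}
Under Condition \ref{C1}, define on $[0,T]\times S$
\[
w(t,i):=e^{\rho(T-t)}U(i)^{\frac12-\kappa t},\qquad W(t,i):=e^{\rho(T-t)}U(i)^{1-\kappa t}.
\]
\begin{itemize}
\item[(a)] Each $u\in\{w,W\}$ belongs to $C^1_{V,V^2}$ and satisfies $u'+|c|u+Q^au\le0$ for all admissible $a$.
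\item[(b)] $w\le e^{\rho T}\sqrt U$ and $w(T,\cdot)\ge e^g$. Moreover, $\sqrt{U(i)}\le n^{-\kappa}W(t,i)$ whenever $i\notin S_n$.
\end{itemize}
\end{lem}

\par\noindent\textit{Proof.} Since $\kappa T=\frac12-\kappa$, both exponents lie in $(0,1]$. For $\alpha\in(0,1]$, concavity gives
\[
U(j)^\alpha-U(i)^\alpha\le\alpha U(i)^{\alpha-1}\big(U(j)-U(i)\big).
\]
Multiplying by $q(j|t,i,a)$ and summing over $j\ne i$, we get $Q^aU^\alpha\le\alpha\rho U^\alpha$. Thus $Q^au\le\rho u$. On the other hand, $u'=-(\rho+\kappa\ln U)u$ and $0<u\le e^{\rho T}U$, so (a) follows from (\ref{basic}). The first bound in (b) is immediate, and the other two follow from $w(T,\cdot)=U^\kappa$ and $W\ge U^{\frac12+\kappa}$. $\hfill\Box$
\bigskip

The next condition appears only in part (b) of Theorem \ref{main}.

\begin{con}\label{C2}
There are a function $V_1:S\to[1,\infty)$ and constants $\rho_1,M_1>0$ such that, for all $(t,i,a)\in K$,
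\begin{itemize}
\item[(a)] $\sum_jq(j|t,i,a)V_1(j)^2\le\rho_1V_1(i)^2$;
\item[(b)] $V(i)^2\le M_1V_1(i)$.
\end{itemize}
\end{con}

Without it, uniqueness among $V$-bounded solutions can fail. The following example, which the proofs do not use, is built on a strict local martingale of the type studied in \cite{Goodman}.

\begin{example}\label{ex}\rm
Take $S=\{0,1,\dots\}$, a single action, and $c=g=0$. Let $0$ be absorbing, and let each $i\ge1$ jump to $i+1$ and to $0$, each at rate $2^i$. Condition \ref{C1} holds with $V(i)=2^i$, $\rho=1$, $M=2$, and the constant $1$ solves (\ref{OE}). Let $F_i$ be the distribution function of $\sum_{k\ge i}\eta_k$, where the $\eta_k$ are independent and exponential with rates $2^{k+1}$. Then $F_i(0)=0$ and $F_i'=2^{i+1}(F_{i+1}-F_i)$. Consequently, $1+I_{\{i\ge1\}}2^iF_i(T-t)$ is also a $V$-bounded solution. It differs from $1$, because $F_i(T)\ge1-2^{-i}/T$ by Markov's inequality.
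\end{example}

We need the Feynman--Kac formula only up to the exit time from $S_n$. Put
\[
\tau_n:=\inf\{t\ge0:~\xi_t\notin S_n\},\qquad\sigma_n:=\tau_n\wedge T.
\]
As $\Delta\notin S_n$, we have $\tau_n\le T_\infty$. Given $\pi$ and $h\in\{c,|c|\}$, write
\[
Z^h_t:=\exp\Big(\int_0^t\!\int_Ah(v,\xi_v,a)\,\pi(da|\omega,v)\,dv\Big),\qquad t<T_\infty.
\]

\begin{thm}\label{FK}
Assume Condition \ref{C1}, and let $\pi\in\Pi$ and $i\in S_n$. Then $\sigma_n<T_\infty$ $\Prb$-a.s., and for $h\in\{c,|c|\}$ and $u\in C^1_{V,V^2}$,
\begin{equation}\label{fk}
\E\big[Z^h_{\sigma_n}u(\sigma_n,\xi_{\sigma_n})\big]-u(0,i)
=\E\Big[\int_0^{\sigma_n}Z^h_t\int_A(u'+hu+Q^au)(t,\xi_t)\,\pi(da|\omega,t)\,dt\Big],
\end{equation}
where $h$ is evaluated at $(t,\xi_t,a)$.
\end{thm}

\par\noindent\textit{Proof.} By (\ref{comp}) with $Y=I_{\{t\le\sigma_n\}}$, the expected number of jumps in $(0,\sigma_n]$ is at most $nT$. So this number is a.s.\ finite, and $\sigma_n<T_\infty$. The product rule between jumps gives
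\[
Z^h_{\sigma_n}u(\sigma_n,\xi_{\sigma_n})-u(0,i)
=\int_0^{\sigma_n}Z^h_t\int_A(u'+hu)(t,\xi_t)\,\pi(da|\omega,t)\,dt+\sum_{k\ge1:\,T_k<\infty}Y(T_k,X_k),
\]
where now $Y(t,j):=I_{\{t\le\sigma_n\}}Z^h_t\,(u(t,j)-u(t,\xi_{t-}))$, which is predictable. Up to time $\sigma_n$ we have $Z^h_t\le e^{nT}$. By (\ref{basic}) and (\ref{abs}), both $u'+hu$ and $\sum_j|q(j|t,\cdot,a)||u(t,j)|$ are bounded on $S_n$, uniformly in $t$ and $a$. We may therefore take expectations and apply (\ref{comp}) to $Y$. This yields (\ref{fk}), since $\xi_{t-}=\xi_t$ for all but finitely many $t\le\sigma_n$. $\hfill\Box$

\begin{cor}\label{ver}
Under Condition \ref{C1}, $\Prb(T<T_\infty)=1$ for all $\pi\in\Pi$ and $i\in S$. If, in addition, $\varphi$ is a $\sqrt V$-bounded solution to (\ref{OE}) and $f$ is a minimizer for $\varphi$, then
\begin{equation}\label{opt}
{\cal V}(f,i)=\varphi(0,i)={\cal V}^*(i),\qquad i\in S.
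\end{equation}
\end{cor}

\par\noindent\textit{Proof.} Fix $\pi$ and $i$, and let $n\ge U(i)$. Take $h=|c|$ and $u=W$ in (\ref{fk}). The right side is nonpositive by Lemma \ref{bar}(a). On $\{\tau_n\le T\}$ we have $\xi_{\sigma_n}\in S\setminus S_n$ a.s., so Lemma \ref{bar}(b) gives
\begin{equation}\label{tail}
\Prb(\tau_n\le T)\le\E\Big[Z^{|c|}_{\sigma_n}\sqrt{U(\xi_{\sigma_n})}\,I_{\{\tau_n\le T\}}\Big]\le n^{-\kappa}W(0,i)\to0,\qquad n\to\infty.
\end{equation}
The events $\{\tau_n>T\}$ thus increase to an event of probability one, on which $T<T_\infty$.

Next take $h=c$ and $u=\varphi$, which lies in $C^1_{V,V^2}$ by (\ref{abs}). The integrand $\varphi'+L^a\varphi=L^a\varphi-H\varphi$ is nonnegative, and it vanishes when $a=f(t,\xi_t)$. Hence
\[
\varphi(0,i)\le\E\big[Z^c_Te^{g(\xi_T)}I_{\{\tau_n>T\}}\big]+\E\big[Z^c_{\sigma_n}\varphi(\sigma_n,\xi_{\sigma_n})I_{\{\tau_n\le T\}}\big],
\]
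with equality for $\pi=f$. As $n\to\infty$, the first term increases to ${\cal V}(\pi,i)$ by monotone convergence, and the second tends to zero by (\ref{tail}). $\hfill\Box$

\section{Optimality result}\label{result}

\begin{con}\label{C3}
For all $t\in[0,T]$ and $i,j\in S$,
\begin{itemize}
\item[(a)] $A(t,i)$ is compact;
\item[(b)] $q(j|t,i,\cdot)$ is continuous on $A(t,i)$;
\item[(c)] $c(t,i,\cdot)$ is lower semicontinuous on $A(t,i)$.
\end{itemize}
\end{con}

Condition 4.1 of \cite{GLZ} asks for this and also for the continuity of $\sum_jq(j|t,i,\cdot)V(j)$, which we do not need. In particular, Condition \ref{C3} does not involve $V$.

We use the following selection theorem, see Corollary 1 of \cite{BP}. Let $X$ be a Borel space, and let $D\subseteq X\times A$ be a measurable set whose sections $D_x$ are nonempty and compact. If $\Phi:D\to\mathbb R$ is measurable and each $\Phi(x,\cdot)$ is lower semicontinuous on $D_x$, then there is a measurable $f:X\to A$ such that $f(x)$ minimizes $\Phi(x,\cdot)$ over $D_x$ for every $x$. In particular, the minimum is measurable in $x$.

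Part (b) of the next theorem contains Theorem 4.1 of \cite{GLZ}.

\begin{thm}\label{main}
Assume Conditions \ref{C1} and \ref{C3}.
\begin{itemize}
\item[(a)] Equation (\ref{OE}) has exactly one $\sqrt V$-bounded solution $\varphi$. There is a minimizer $f\in\Pi_m^d$ for $\varphi$, and (\ref{opt}) holds. Thus $f$ is optimal among all history-dependent policies.
\item[(b)] If Condition \ref{C2} also holds, then $\varphi\in C^1_{V,V_1}$, and $\varphi$ is the only $V_1$-bounded solution to (\ref{OE}). In particular, it is the only solution in $C^1_{V,V_1}$.
\end{itemize}
\end{thm}

\par\noindent\textit{Proof.} (a) We first write (\ref{OE}) as a fixed point equation for a monotone operator. Let $m:=2U$ and
\[
B^au(t,i):=(L^au+mu)(t,i)=\big(c(t,i,a)-q(t,i,a)+m(i)\big)u(t,i)+\sum_{j\ne i}q(j|t,i,a)u(t,j).
\]
By (\ref{basic}), the coefficients on the right are nonnegative, and their sum $c+m$ is at most $3U$. By Lemma \ref{bar}(a),
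\begin{equation}\label{super}
B^aw\le mw-w',\qquad B^aW\le mW-W'.
\end{equation}
Define
\[
Gu(s,i):=e^{-m(i)(T-s)}e^{g(i)}+\int_s^Te^{-m(i)(t-s)}\inf_{a\in A(t,i)}B^au(t,i)\,dt.
\]
Every $u$ that is absolutely continuous in time satisfies
\begin{equation}\label{ibp}
u(s,i)=e^{-m(i)(T-s)}u(T,i)+\int_s^Te^{-m(i)(t-s)}(mu-u')(t,i)\,dt.
\end{equation}
So a $V$-bounded solution to (\ref{OE}) is a fixed point of $G$. Conversely, differentiation shows that a $V$-bounded fixed point of $G$ solves (\ref{OE}).

\smallskip
\emph{Existence.} Let $u$ be measurable with $0\le u\le w$. Then $B^au(t,i)$ is measurable in $(t,i,a)$. It is lower semicontinuous in $a$, being a series of nonnegative lower semicontinuous functions. By the selection theorem, $\inf_aB^au$ is measurable and is attained by some $f\in\Pi_m^d$, defined after time $T$ by any admissible measurable map. Hence $Gu$ is well defined and measurable.

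The operator $G$ is monotone on such functions, and $Gu\ge0$. Moreover, $Gw\le w$ by (\ref{super}), (\ref{ibp}) and $e^g\le w(T,\cdot)$. The iterates $u_k:=G^kw$ therefore decrease to a measurable function $\varphi$ with $0\le\varphi\le w\le e^{\rho T}\sqrt U$. By dominated convergence, $B^au_k\downarrow B^a\varphi$ for each $a$. Since infima commute,
\[
\lim_k\inf_aB^au_k=\inf_a\inf_kB^au_k=\inf_aB^a\varphi.
\]
Dominated convergence in $u_{k+1}=Gu_k$ now gives $\varphi=G\varphi$. So $\varphi$ solves (\ref{OE}). The map $f$ selected above for $u=\varphi$ is a minimizer for $\varphi$, and Corollary \ref{ver} gives (\ref{opt}).

\smallskip
\emph{Uniqueness.} Let $\psi$ be any $\sqrt V$-bounded solution, of arbitrary sign. Put $z:=|\varphi-\psi|$, and choose $C$ with $z\le C\sqrt U$. Fix $n\ge1$ and let $\varepsilon:=Cn^{-\kappa}$. Outside $S_n$ we have $z\le\varepsilon W$ by Lemma \ref{bar}(b), and on $S_n$ the function $z$ is bounded. So there is a least $\delta\in[0,\infty)$ such that
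\begin{equation}\label{delta}
z(t,i)\le\varepsilon W(t,i)+\delta e^{6n(T-t)}\qquad\text{on }[0,T]\times S.
\end{equation}
For $i\in S_n$, the positivity of $B^a$, (\ref{super}) and the bound $c+m\le3n$ give
\[
\big|\inf_aB^a\varphi-\inf_aB^a\psi\big|(t,i)\le\sup_aB^az(t,i)\le\varepsilon(mW-W')(t,i)+3n\delta e^{6n(T-t)}.
\]
Insert this in $z=|G\varphi-G\psi|$ and use (\ref{ibp}) for $W$. The result is
\[
z(s,i)\le\varepsilon W(s,i)+\frac\delta2\,e^{6n(T-s)},\qquad s\in[0,T],~i\in S_n.
\]
The same bound holds outside $S_n$, so (\ref{delta}) holds with $\delta/2$, and $\delta=0$ by minimality. Thus $z\le Cn^{-\kappa}W$ for every $n$, and $z=0$.

\smallskip
(b) We have $\varphi\in C^1_{V,V^2}$ and $V\le V^2\le M_1V_1$. So $\varphi$ belongs to $C^1_{V,V_1}$, and every member of that class is $V_1$-bounded. Let $\widetilde V:=(M_1V_1)^2$. As $\widetilde V\ge V$, Condition \ref{C2}(a) shows that Condition \ref{C1} holds with $(\widetilde V,\rho_1,M)$ in place of $(V,\rho,M)$. Part (a), applied with $\widetilde V$, says that (\ref{OE}) has only one $V_1$-bounded solution. $\hfill\Box$

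\section{Conclusion}\label{concl}

Under Conditions \ref{C1} and \ref{C3}, the supersolution $w$ gives a solution to the optimality equation, and the supersolution $W$ shows that it is the only $\sqrt V$-bounded one and that its minimizers are optimal. Adding Condition \ref{C2} extends uniqueness to all $V_1$-bounded functions, which recovers the theorem of \cite{GLZ}. Example \ref{ex} shows that Conditions \ref{C1} and \ref{C3} alone do not give uniqueness among $V$-bounded functions.

\end{document}
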